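# A Short Proof That the Duality Gap Has $Q_1$-Factor 1/4 in the Absence of Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Bakry, Tapia and Zhang studied feasible Newton interior-point methods for monotone linear complementarity problems with no strictly complementary solution. They showed that the duality gap has $Q_1$-factor exactly $1/4$ if the gap and the centering parameters tend to zero, the steplengths tend to one, and the iterates satisfy a centrality condition. Their proof relies on asymptotic estimates of the Newton direction due to Monteiro and Wright. We give a short, self-contained proof that needs no such estimates. It rests on one monotonicity inequality, applied to the doubled step. The proof also shows that these hypotheses can hold only if the origin is the unique solution. A small addition gives the same rate under a weaker centrality condition that allows nonzero solutions.

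**Keywords:** Interior-point methods, monotone linear complementarity, degeneracy, $Q_1$-factors, Tapia indicators.

**AMS subject classifications:** 65K05, 90C33, 90C51

## 1 Introduction

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ be positive semi-definite but not necessarily symmetric. The monotone linear complementarity problem asks for a pair $(x,y)\in\mathbb R^n\times\mathbb R^n$ with

$$y=Mx+q,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1.1}$$

We write $\mathcal S$ for the set of solutions and put

$$\mathcal J=\{i : x_i^*=y_i^*=0 \text{ for all } (x^*,y^*)\in\mathcal S\}.$$

A solution is *strictly complementary* if $x^*+y^*>0$. Our subject is the degenerate case $\mathcal J\ne\emptyset$, in which no solution has this property.

Ye and Anstreicher [9] showed by example that degeneracy can destroy the superlinear convergence of an interior-point method. Monteiro and Wright [4] proved that it does so for a large class of methods. They also bounded the $Q_1$-factor of the duality gap from above by $1/4$ when the steplengths tend to one. El-Bakry, Tapia and Zhang [1] then proved that, for central iterates and vanishing centering parameters, this bound is attained. Modified methods that converge superlinearly despite degeneracy were given by Mizuno [3], Potra and Sheng [6], and Sturm [8].

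The proof in [1], which is the only one we know, finds the rate of each variable separately. It imports three results from [4]:

- lower bounds on the variables that are positive in some solution (Lemma 2.2);
- estimates of the Newton direction in those variables (Lemma 4.4);
- the limit $-1/2$ of the relative Newton direction on $\mathcal J$ (Lemma 4.5).

A further lemma, on $Q_1$-factors of sums of sequences, then assembles the individual rates.

Our proof uses none of these four results, and no error bound. We apply monotonicity to a limit point of the iterates and the point reached by doubling the step. The resulting inequality shows first that the ratio of successive gaps stays away from zero. Centrality then forces the limit point to be the origin, and there the same inequality gives $1/4$.

Two of the ingredients are old. Comparing iterates with a fixed feasible point or a solution through monotonicity is a standard device; see Güler and Ye [2]. Doubling the Newton step is the classical remedy at a double root, going back to Schröder [7]. Here the doubled step serves only as a test point in the analysis.

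Section 2 describes the method, and Section 3 completes the proof of the theorem of [1]. The rest of the paper is not needed for that proof. Section 4 treats the Tapia indicators and weakens the centrality condition, Section 5 gives two examples, and Section 6 concludes.

## 2 The Interior-Point Method

We consider the method of [1]. Write $g_k=(x^k)^Ty^k$ for the duality gap.

### Algorithm 2.1

Start from $(x^0,y^0)>0$ with $y^0=Mx^0+q$, and repeat the following steps for $k=0,1,\dots$

1. Pick $\sigma^k\in[0,1)$ and let $\mu^k=\sigma^kg_k/n$.
2. Compute $(\Delta x^k,\Delta y^k)$ from
$$\Delta y^k=M\Delta x^k,\qquad y_i^k\Delta x_i^k+x_i^k\Delta y_i^k=\mu^k-x_i^ky_i^k\quad(i=1,\dots,n). \tag{2.1}$$
3. Pick $\tau^k\in(0,1]$ and let $\alpha^k=\min(1,\tau^k\hat\alpha^k)$, where
$$1/\hat\alpha^k=\max_i\,\max\left(-\Delta x_i^k/x_i^k,\ -\Delta y_i^k/y_i^k,\ 1/2\right).$$
4. Let $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha^k(\Delta x^k,\Delta y^k)$.

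As in [1], the iterates are understood to remain positive, which Step 3 requires. They all satisfy $y^k=Mx^k+q$. The conditions imposed in [1] are:

(C1) $g_k\to0$.

(C2) There is $\gamma>0$ such that $x_i^ky_i^k\ge\gamma g_k/n$ for all $i$ and $k$.

We record three elementary facts.

**Monotonicity.** If $y=Mx+q$ and $v=Mu+q$, then $(u-x)^T(v-y)\ge0$, whatever the signs of the entries. Equivalently,

$$x^Tv+y^Tu\le x^Ty+u^Tv. \tag{2.2}$$

**Boundedness.** By (2.2), $(x^0)^Ty^k+(y^0)^Tx^k\le g_0+g_k$. Under C1 the iterates are therefore bounded, and each of their limit points lies in $\mathcal S$.

**Linearized complementarity.** Define the positive ratios

$$a_i^k=\frac{x_i^{k+1}}{x_i^k},\qquad b_i^k=\frac{y_i^{k+1}}{y_i^k},$$

which are known as the Tapia indicators. Dividing the second equation in (2.1) by $x_i^ky_i^k$ gives

$$a_i^k+b_i^k=2-\alpha^k+\alpha^k\frac{\mu^k}{x_i^ky_i^k}. \tag{2.3}$$

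Under C2 the last fraction lies in $[0,\sigma^k/\gamma]$. So if C2 holds, $\sigma^k\to0$ and $\alpha^k\to1$, then

$$a_i^k+b_i^k\to1\qquad\text{for every } i. \tag{2.4}$$

## 3 The $Q_1$-Factor of the Duality Gap

The $Q_1$-factor of $\{g_k\}$ is $\limsup_k g_{k+1}/g_k$; see [5]. The following lemma supplies the lower bound on this ratio.

**Lemma 3.1** *Let the iterates of Algorithm 2.1 satisfy C1 and (2.4). Suppose that $(x^k,y^k)\to(x^*,y^*)$ along a subsequence $K$, and let $\mathcal D=\{i: x_i^*=y_i^*=0\}$. Then, along $K$,*

$$4g_{k+1}\ \ge\ \sum_{i\in\mathcal D}x_i^ky_i^k+o(g_k). \tag{3.1}$$

**Proof:** The doubled step leads to

$$u=2x^{k+1}-x^k,\qquad v=2y^{k+1}-y^k.$$

This pair satisfies $v=Mu+q$, $u\ge-x^k$ and $v\ge-y^k$. Since $(x^*,y^*)\in\mathcal S$, inequality (2.2) gives

$$u^Tv\ \ge\ (x^*)^Tv+(y^*)^Tu\ \ge\ -\sum_{i=1}^n\left(\frac{x_i^*}{x_i^k}+\frac{y_i^*}{y_i^k}\right)x_i^ky_i^k. \tag{3.2}$$

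By (2.4), the left-hand side is

$$u^Tv=4g_{k+1}-2\sum_{i=1}^n(a_i^k+b_i^k)\,x_i^ky_i^k+g_k=4g_{k+1}-g_k+o(g_k).$$

On the right-hand side of (3.2), the coefficient in parentheses is zero for $i\in\mathcal D$. For $i\notin\mathcal D$ exactly one of $x_i^*,y_i^*$ is positive, so the coefficient tends to one along $K$. Hence

$$4g_{k+1}-g_k\ \ge\ -\sum_{i\notin\mathcal D}x_i^ky_i^k+o(g_k),$$

which is (3.1). $\square$

We can now prove Proposition 3.1 of [1]. We obtain the limit of the gap ratio, and hence its limit superior.

**Proposition 3.1** *Let the iterates of Algorithm 2.1 satisfy C1 and C2, and suppose that*

1. $\mathcal J\neq\emptyset$,
2. $\sigma^k\to0$,
3. $\alpha^k\to1$.

*Then $g_{k+1}/g_k\to1/4$. In particular, the duality gap converges to zero $Q$-linearly with $Q_1$-factor $1/4$.*

**Proof:** The hypotheses imply (2.4). Since $4ab\le(a+b)^2$,

$$4g_{k+1}=\sum_{i=1}^n4a_i^kb_i^k\,x_i^ky_i^k\le\sum_{i=1}^n(a_i^k+b_i^k)^2x_i^ky_i^k=g_k+o(g_k). \tag{3.3}$$

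It remains to show that $\rho=\liminf_k g_{k+1}/g_k$ is at least $1/4$.

Choose a subsequence along which $g_{k+1}/g_k\to\rho$ and the iterates converge to some $(x^*,y^*)\in\mathcal S$. The set $\mathcal D$ of Lemma 3.1 contains $\mathcal J$, so it is nonempty. Then (3.1) and C2 give $\rho\ge\gamma/(4n)>0$.

Now return to the full sequence. By C2 at iteration $k+1$,

$$a_i^kb_i^k=\frac{x_i^{k+1}y_i^{k+1}}{x_i^ky_i^k}\ge\frac{\gamma}{n}\,\frac{g_{k+1}}{g_k}\qquad\text{for every } i.$$

Thus the positive numbers $a_i^k$ and $b_i^k$ have a product bounded away from zero and a sum tending to one. Both therefore have limit superior less than one, and the ratio test gives $(x^k,y^k)\to0$. Consequently $\mathcal D=\{1,\dots,n\}$, and (3.1) gives $\rho\ge1/4$. $\square$

## 4 The Tapia Indicators and the Centrality Condition

In [1] the limits of the indicators are used to find the rate of the gap. Here they follow from it.

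**Corollary 4.1** *Under the hypotheses of Proposition 3.1, $a_i^k\to1/2$ and $b_i^k\to1/2$ for every $i$. Moreover, $q=0$ and $\mathcal S=\{(0,0)\}$.*

**Proof:** By (2.4) and Proposition 3.1,

$$\sum_{i=1}^n(a_i^k-b_i^k)^2x_i^ky_i^k=\sum_{i=1}^n(a_i^k+b_i^k)^2x_i^ky_i^k-4g_{k+1}=o(g_k).$$

Condition C2 then gives $a_i^k-b_i^k\to0$, and the first claim follows from (2.4).

Since the iterates tend to zero, $q=\lim_k(y^k-Mx^k)=0$. For any $(\bar x,\bar y)\in\mathcal S$, inequality (2.2) gives $\bar x^Ty^k+\bar y^Tx^k\le g_k$. By C2, $\bar x_i\le g_k/y_i^k\le nx_i^k/\gamma\to0$. Thus $\bar x=0$, and so $\bar y=0$. $\square$

The hypotheses of Proposition 3.1 are therefore very restrictive. This is not stated in [1], although it can also be deduced from equation (3.8) there together with C2. It agrees with the difficulty, reported in [1], of maintaining C2 while driving the steplengths to one.

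The restriction comes from requiring centrality at indices outside $\mathcal J$, and Lemma 3.1 does not depend on it. Consider the following conditions in place of C2 and $\sigma^k\to0$.

(C3) $\mu^k/(x_i^ky_i^k)\to0$ for every $i$.

(C4) There is $\eta>0$ such that $\sum_{i\in\mathcal J}x_i^ky_i^k\ge\eta g_k$ for all $k$.

Both follow from the hypotheses of Proposition 3.1. Condition C3 is automatic when $\sigma^k=0$ for all $k$.

**Proposition 4.1** *Let the iterates of Algorithm 2.1 satisfy C1, C3 and C4, and suppose that $\alpha^k\to1$. Then $g_{k+1}/g_k\to1/4$.*

**Proof:** By (2.3) and C3, the limit (2.4) holds, and hence so does (3.3). Choose $\rho$, the subsequence, $(x^*,y^*)$ and $\mathcal D$ as in the proof of Proposition 3.1. Lemma 3.1 and C4 give $\rho\ge\eta/4>0$.

Fix a positive integer $m$ with $(m+1)\rho>1$, and put $w_i^k=(x_i^k)^my_i^k/g_k$. For $a,b>0$ the binomial theorem gives $(m+1)a^mb\le(a+b)^{m+1}$. Hence, by (2.4),

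$$\limsup_{k\to\infty}\frac{w_i^{k+1}}{w_i^k}=\limsup_{k\to\infty}\,(a_i^k)^mb_i^k\,\frac{g_k}{g_{k+1}}\le\frac1{(m+1)\rho}<1,$$

so $w_i^k\to0$. If $x_i^*>0$, it follows that $x_i^ky_i^k=o(g_k)$ along the subsequence. By symmetry the same holds if $y_i^*>0$. The sum in (3.1) is therefore $g_k+o(g_k)$, and $\rho\ge1/4$. $\square$

## 5 Two Examples

The hypotheses of Proposition 3.1 can be satisfied. Take $n=1$, $M=1$, $q=0$, $\sigma^k=0$ and $\tau^k=1$. Then $\alpha^k=1$, each step halves $x^k=y^k$, and $g_{k+1}=g_k/4$.

Proposition 4.1 covers additional problems. Take

$$M=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix}.$$

The only solution is $x^*=(0,0)$, $y^*=(1,0)$, so $\mathcal J=\{2\}$. Since $q\neq0$, Corollary 4.1 shows that no run of the algorithm satisfies the hypotheses of Proposition 3.1.

Choose $\sigma^k=0$ and $\tau^k\in(0,1)$ with $\tau^k\to1$. Then $\alpha^k=\tau^k$ and

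$$x_1^{k+1}=(1-\tau^k)x_1^k,\qquad x_2^{k+1}=(1-\tau^k/2)x_2^k,\qquad g_k=x_1^k+(x_2^k)^2.$$

Each step multiplies $x_1^k/(x_2^k)^2$ by $(1-\tau^k)/(1-\tau^k/2)^2<1$. Thus C1, C3 and C4 hold, and Proposition 4.1 gives $g_{k+1}/g_k\to1/4$.

## 6 Conclusion

The theorem of El-Bakry, Tapia and Zhang follows from monotonicity at the doubled step and the fact that the two Tapia indicators of each pair have a sum tending to one. No estimate of the Newton direction is needed. The original hypotheses confine the theorem to problems with $q=0$, but the same inequality gives the rate $1/4$ under C1, C3, C4 and $\alpha^k\to1$, which allow nonzero solutions.

## References

[1] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. On the convergence rate of Newton interior-point methods in the absence of strict complementarity. *Computational Optimization and Applications*, 6:157–167, 1996. Statement and equation numbers refer to the version of May 1995.

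[2] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Mathematical Programming*, 60:215–228, 1993.

[3] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Mathematics of Operations Research*, 21:382–400, 1996.

[4] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications*, 3:131–155, 1994. Lemma numbers are as cited in [1].

[5] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.

[6] F. A. Potra and R. Sheng. Superlinearly convergent infeasible-interior-point algorithm for degenerate LCP. *Journal of Optimization Theory and Applications*, 97:249–269, 1998.

[7] E. Schröder. Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen. *Mathematische Annalen*, 2:317–365, 1870.

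[8] J. F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. *Mathematics of Operations Research*, 24:72–94, 1999.

[9] Y. Ye and K. Anstreicher. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Mathematical Programming*, 62:537–551, 1993.
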